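# A short variational proof of the Paige–Strakoš backward error bounds for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paige and Strakoš [SIAM J. Sci. Comput., 23 (2002)] bounded from above and below the product of the normwise relative backward error of a GMRES iterate and the condition number of a column scaling of $[r_0,AV_k]$. Their theorem assumes exact arithmetic, a nonzero residual, and a nonorthogonality condition on $r_0$. Its proof rests on two earlier papers on scaled total least squares. This note proves the whole theorem directly, for all positive scalings and with the same constants. By Pythagoras' theorem the squared residual norm is the maximum of a quadratic function. The value of this function at zero gives the lower bound, and convexity of the squared norm gives the upper bound.

## 1. Introduction

Let $Ax=b$ be a linear system with a real nonsingular $n$ by $n$ matrix $A$, and let $x_0$ be an initial approximation with residual $r_0$. At step $k$ the generalized minimum residual method (GMRES) [11] selects the $x_k\in x_0+\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$ whose residual $r_k=b-Ax_k$ is shortest. The quality of $x_k$ can be measured by the normwise relative backward error of Rigal and Gaches [10],

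$$
\beta(x_k)=\frac{\|r_k\|}{\|b\|+\|A\|\,\|x_k\|}. \tag{1.1}
$$

Let $V_k$ hold the first $k$ Arnoldi vectors. Informally, the main result of Paige and Strakoš [9, Theorem 5.1] compares $\beta(x_k)$ with the reciprocal of the condition number of $[r_0,AV_k]$, after its columns have been scaled. This matters because the same condition number governs the loss of orthogonality in the modified Gram–Schmidt implementation of GMRES.

The substance of that theorem is a pair of bounds on a least squares residual. In [9] they are imported from [8, Theorem 4.1], which builds on the scaled total least squares theory of [7]. The bounds later entered the backward stability proof of Paige, Rozložník, and Strakoš [6], and recent analyses such as that of Carson and Ma [1] quote them from there. Related residual identities are given in [5]. The only earlier proof of the bounds known to me uses the secular equation for the smallest singular value of the augmented matrix. The proof below works with the minimum property of that singular value instead.

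The ingredients are classical. Golub and Van Loan [2] treated total least squares as the minimization of a Rayleigh quotient over vectors with one prescribed component, and Kasenally and Simoncini [4] minimized such a quotient over Krylov subspaces. The strict separation of singular values needed here is due to Paige and Strakoš [7, 8], and it is reproved by the usual eigenvector argument for strict interlacing. The convexity inequality is a weighted form of the Cauchy–Schwarz inequality. Hallman [3] has recently used a maximum principle in a similar spirit for a different quantity, the least squares backward error. The contribution of this note is the observation that, with the right weight, the unknown singular vector cancels and leaves exactly the upper bound of [8, 9].

Section 2 fixes the GMRES notation. Section 3 proves the residual bounds, and section 4 deduces the main theorem. Section 5, which that proof does not need, discusses tightness and one particular scaling. Section 6 compares the argument with the secular equation approach.

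Exact arithmetic is assumed throughout, $\|\cdot\|$ is the 2-norm, and $\sigma_i(X)$ is the $i$th largest singular value of $X$. For a matrix $X$ with $p$ columns, $\kappa(X)=\sigma_1(X)/\sigma_p(X)$, and $\sigma_p(X)=0$ if $X$ has fewer than $p$ rows. The one fact about singular values used in the main proof is Rayleigh's principle:

$$
\sigma_p(X)=\min_{w\ne0}\frac{\|Xw\|}{\|w\|},\quad\text{and every minimizer is an eigenvector of }X^TX. \tag{1.2}
$$

For complex data, replace transposes by conjugate transposes.

## 2. The GMRES method

Suppose $r_0=b-Ax_0\neq0$. The Arnoldi process started with $v_1=r_0/\|r_0\|$ produces an orthonormal basis $V_k=[v_1,\dots,v_k]$ of the $k$th Krylov subspace. GMRES sets

$$
x_k=x_0+V_ky_k,\qquad r_k=r_0-AV_ky_k,\qquad \|r_k\|=\min_y\|r_0-AV_ky\|. \tag{2.1}
$$

Fix a scalar $\gamma>0$ and a positive diagonal $k$ by $k$ matrix $D_k$, and write

$$
B=AV_kD_k,\qquad C=[r_0\gamma,\;B],\qquad z=D_k^{-1}y_k. \tag{2.2}
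$$

A least squares residual is orthogonal to the range of the matrix, so

$$
r_k=r_0-Bz,\qquad B^Tr_k=0. \tag{2.3}
$$

The next section uses no other property of GMRES.

## 3. Bounds for the residual

**Theorem 3.1.** *With the notation (2.1)–(2.2), let $AV_k$ have rank $k$, and put*

$$
\sigma=\sigma_{k+1}(C),\qquad s=\sigma_k(B),\qquad \delta_k=\sigma/s .
$$

*Assume that*

$$
r_0\ \text{ is not orthogonal to the left singular subspace of } B \text{ belonging to } s. \tag{3.1}
$$

*Then $\delta_k<1$ and*

$$
\sigma L\le\|r_k\|\le\sigma U, \tag{3.2}
$$

*where*

$$
L=\bigl\{\gamma^{-2}+\|D_k^{-1}y_k\|^2\bigr\}^{1/2},\qquad
U=\Bigl\{\gamma^{-2}+\frac{\|D_k^{-1}y_k\|^2}{1-\delta_k^2}\Bigr\}^{1/2}.
$$

*Proof.* By (3.1) there is a unit vector $q$ with $\|Bq\|=s$ and $r_0^TBq\ne0$. The unit vector $w=\binom{0}{q}$ has $\|Cw\|=s$. It is not an eigenvector of $C^TC$, since the first entry of $C^TCw$ is $\gamma r_0^TBq\neq0$. Hence $\sigma<s$ by (1.2), that is, $\delta_k<1$.

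For $h\in\mathbb R^k$ let $w(h)=\binom{1/\gamma}{-z-h}$. By (2.3), $Cw(h)=r_k-Bh$ is a difference of orthogonal vectors, so

$$
\|r_k\|^2+\|Bh\|^2=\|Cw(h)\|^2\ \ge\ \sigma^2\bigl(\gamma^{-2}+\|z+h\|^2\bigr). \tag{3.3}
$$

Taking $h=0$ gives the lower bound in (3.2).

Since $\sigma<s$, a minimizer of $\|Cw\|/\|w\|$ has a nonzero first entry, and so is a multiple of some $w(h)$. For this $h$ equality holds in (3.3). If $\sigma=0$, this gives $r_k=0$, as required. Otherwise $0<\delta_k<1$, and convexity of $\|\cdot\|^2$ gives

$$
\|z+h\|^2=\Bigl\|(1-\delta_k^2)\frac{z}{1-\delta_k^2}+\delta_k^2\,\frac{h}{\delta_k^2}\Bigr\|^2
\le\frac{\|z\|^2}{1-\delta_k^2}+\frac{\|h\|^2}{\delta_k^2}. \tag{3.4}
$$

Substituting this in the equality (3.3), and using $\sigma^2/\delta_k^2=s^2$, yields

$$
\|r_k\|^2+\|Bh\|^2\ \le\ \sigma^2U^2+s^2\|h\|^2\ \le\ \sigma^2U^2+\|Bh\|^2 . \tag{3.5}
$$

Cancelling $\|Bh\|^2$ gives the upper bound. ∎

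Assumption (3.1) is condition (3.5) of [9]. It was used only to obtain $\delta_k<1$, so (3.2) holds whenever $\delta_k<1$, as is also remarked in [9]. The proof applies unchanged to any least squares problem of full column rank.

## 4. Backward error theorem

By (3.2), $\sigma>0$ exactly when $r_k\ne0$. Thus $r_k\neq0$ is precisely the condition for $\kappa(C)$ to be finite. It is tacit in [9, Theorem 5.1] and is written out in the following statement of that theorem.

**Theorem 4.1** (Paige and Strakoš). *Let $\gamma>0$ and the positive diagonal matrix $D_k$ be arbitrary. Suppose that the assumptions of Theorem 3.1 hold and that $r_k\ne0$. Put*

$$
\sigma_1=\|[r_0\gamma,\,AV_kD_k]\|,\qquad \kappa_k=\kappa([r_0\gamma,\,AV_kD_k]).
$$

*Then, with $L$ and $U$ as in Theorem 3.1,*

$$
\begin{aligned}
\frac{\sigma_1}{\sqrt2}\,\frac{L}{\{\|b\|^2+\|A\|^2\|x_k\|^2\}^{1/2}}
&\le\frac{\sigma_1L}{\|b\|+\|A\|\,\|x_k\|}
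\le\kappa_k\,\frac{\|r_k\|}{\|b\|+\|A\|\,\|x_k\|}\\[1ex]
&\le\frac{\sigma_1U}{\|b\|+\|A\|\,\|x_k\|}
\le\frac{\sigma_1U}{\{\|b\|^2+\|A\|^2\|x_k\|^2\}^{1/2}} .
\end{aligned}
\tag{4.1}
$$

*Proof.* The denominators are positive because $0<\|r_k\|\le\|b\|+\|A\|\,\|x_k\|$. Multiply (3.2) by $\kappa_k=\sigma_1/\sigma$ and divide by $\|b\|+\|A\|\,\|x_k\|$ to obtain the two inner inequalities. The outer ones follow from

$$
(\xi^2+\eta^2)^{1/2}\le\xi+\eta\le\sqrt2\,(\xi^2+\eta^2)^{1/2}\qquad(\xi,\eta\ge0)
$$

with $\xi=\|b\|$ and $\eta=\|A\|\,\|x_k\|$. ∎

## 5. Tightness and scaling

The proof of Theorem 3.1 also shows when the bounds are attained.

**Proposition 5.1.** *Under the assumptions of Theorem 4.1, the lower bound in (3.2) is strict. The upper bound is an equality if and only if $\|Bz\|=s\|z\|$, and in particular it is an equality when $k=1$. The same holds for the two inner inequalities in (4.1).*

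*Proof.* If $\|r_k\|=\sigma L$, then $w(0)$ is a minimizer in (1.2), so $C^Tr_k=\sigma^2w(0)$. The last $k$ rows read $0=-\sigma^2z$. Hence $z=0$ and $B^Tr_0=0$, contrary to (3.1).

If $\|r_k\|=\sigma U$, then equality holds in (3.4) and (3.5) for the minimizing $h$. Thus $\|Bh\|=s\|h\|$, and strict convexity gives $h=\delta_k^2z/(1-\delta_k^2)$. Therefore $\|Bz\|=s\|z\|$.

Conversely, suppose $\|Bz\|=s\|z\|$ and choose $h=\delta_k^2z/(1-\delta_k^2)$. Then (3.4) is an equality and $\|Bh\|=s\|h\|$, so (3.3) reduces to $\|r_k\|\ge\sigma U$. With (3.2) this gives equality. Finally, the inner inequalities in (4.1) are (3.2) multiplied by a positive number. ∎

One scaling makes Theorem 4.1 especially easy to read. The next statement corresponds to [9, (6.10) and (6.15)], with the dependence on $\delta_k$ kept explicit.

**Corollary 5.2.** *Let $x_0=0$, $\gamma=\|b\|^{-1}$, and $D_k=\|A\|^{-1}I$. Under the assumptions of Theorem 4.1,*

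$$
\frac1{\sqrt2}\le\kappa_k\,\beta(x_k)\le\frac{\sqrt2}{(1-\delta_k^2)^{1/2}},
\qquad \delta_k\le\sqrt2\,\kappa(A)\,\beta(x_k). \tag{5.1}
$$

*Proof.* The first column of $C$ has norm one and $\|B\|\le1$, so $1\le\sigma_1^2=\|\gamma^2bb^T+BB^T\|\le2$. Since $\|y_k\|=\|x_k\|$,

$$
L=\{\|b\|^2+\|A\|^2\|x_k\|^2\}^{1/2},\qquad U\le(1-\delta_k^2)^{-1/2}L .
$$

The outer bounds in (4.1) now give the first assertion. The second follows from $\sigma\le\|r_k\|/L\le\sqrt2\,\beta(x_k)$ and $s\ge\sigma_n(A)/\|A\|=1/\kappa(A)$. ∎

## 6. Conclusion

To see what has been saved, consider the secular equation approach in condensed form (this is a reconstruction, not a quotation of [7, 8]). It too must first establish $\sigma<s$. One then inverts $B^TB-\sigma^2I$ and uses block elimination in $C^TC-\sigma^2I$ to obtain

$$
\gamma^2\|r_0\|^2-\sigma^2=\gamma^2\,r_0^TB\,(B^TB-\sigma^2I)^{-1}B^Tr_0 .
$$

Next one takes a singular value decomposition of $B$, with singular values $s_i$ and left singular vectors $u_i$. One expresses $\|r_k\|$ and $\|z\|$ through the coefficients $u_i^Tr_0$ and rearranges the equation into

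$$
\|r_k\|^2=\sigma^2\Bigl\{\gamma^{-2}+\sum_{i=1}^k\frac{(u_i^Tr_0)^2}{s_i^2-\sigma^2}\Bigr\}.
$$

Finally one compares this sum term by term with the expansion of $\|z\|^2$.

That route yields an exact identity, which contains more than the theorem needs. In section 3 the inversion, the elimination, the decomposition of $B$, and the termwise comparison are all replaced by Pythagoras' theorem (3.3) and the convexity inequality (3.4). Only the singular values that occur in the statement occur in the proof, and no result on total least squares is required. Like the theorem of [9], everything here concerns exact arithmetic; for the rounding error analysis see [6].

## References

[1] E. Carson and Y. Ma, *On the backward stability of s-step GMRES*, arXiv:2409.03079.

[2] G. H. Golub and C. F. Van Loan, *An analysis of the total least squares problem*, SIAM J. Numer. Anal., 17 (1980), pp. 883–893.

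[3] E. Hallman, *A variational equation and lower bound for the linear least-squares backward error*, arXiv:2605.09211, 2026.

[4] E. M. Kasenally and V. Simoncini, *Analysis of a minimum perturbation algorithm for nonsymmetric linear systems*, SIAM J. Numer. Anal., 34 (1997), pp. 48–66.

[5] J. Liesen, M. Rozložník, and Z. Strakoš, *Least squares residuals and minimal residual methods*, SIAM J. Sci. Comput., 23 (2002), pp. 1503–1525.

[6] C. C. Paige, M. Rozložník, and Z. Strakoš, *Modified Gram–Schmidt (MGS), least squares, and backward stability of MGS-GMRES*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 264–284.

[7] C. C. Paige and Z. Strakoš, *Scaled total least squares fundamentals*, Numer. Math., 91 (2002), pp. 117–146.

[8] C. C. Paige and Z. Strakoš, *Bounds for the least squares distance using scaled total least squares*, Numer. Math., 91 (2002), pp. 93–115.

[9] C. C. Paige and Z. Strakoš, *Residual and backward error bounds in minimum residual Krylov subspace methods*, SIAM J. Sci. Comput., 23 (2002), no. 6.

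[10] J. L. Rigal and J. Gaches, *On the compatibility of a given solution with the data of a linear system*, J. Assoc. Comput. Mach., 14 (1967), pp. 543–548.

[11] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.
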